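# Inertial Viscosity Methods for Minimal-Norm Bilevel Problems without the Safeguard: Exact Convergence Regions in Finite and Infinite Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Inertial viscosity methods for convex bilevel optimization shorten the inertial step by a safeguard. In the experiments of Thongpaen, Inthakon, Leerapun and Suantai, the safeguard is set so high that it plays no role. We determine when it can be removed. Let the outer function be $\frac12\|x\|^2$ and the step size at most $1/L$. Let the parameters be rational functions of $k$, with positive inertia $1-a/k+O(k^{-2})$ and viscosity $c/k+O(k^{-2})$. Without its safeguard, iBiG-SAM converges strongly for all solvable convex composite inner problems and all initial points if and only if $a+c>\frac12$ in finite dimensions, and if and only if $2a+c+2\sqrt{2c}>3$ in infinite dimensions. The same regions hold for the two-step algorithm of the above authors when the inner objective is smooth or its smooth part is quadratic. Their experimental choice $(a,c)=(1,\frac1{50})$ lies between the two boundaries. It converges on every finite-dimensional LASSO problem, whereas on some smooth problem in $\ell^2$ the iterates grow like $k^{1/10}$.

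**Keywords:** convex bilevel optimization; inertial algorithm; viscosity approximation; minimal-norm solution; strong convergence

## 1. Introduction

Classifiers for medical records can be trained by solving a LASSO problem and selecting its solution of least norm. Thongpaen et al. [1] used this model for breast cancer and heart disease data. It is an instance of the bilevel problem

$$\min_{x\in\Gamma}\mathcal F(x),\qquad \Gamma=\operatorname*{argmin}_{x\in\mathcal H}\{\phi(x)+\psi(x)\}, \tag{1}$$

where $\mathcal H$ is a real Hilbert space, $\mathcal F$ is strongly convex and smooth, $\phi$ and $\psi$ are convex, and $\phi$ is smooth. We write $x^\star$ for the solution and $T=\operatorname{prox}_{\lambda\psi}(I-\lambda\nabla\phi)$.

In 2017, Sabach and Shtern [2] solved (1) by the viscosity method BiG-SAM. Shehu et al. [3] added inertia and obtained Algorithm 1.

> **Algorithm 1** (iBiG-SAM). Given $x_0,x_1\in\mathcal H$, compute for $k\ge1$
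> $$z_k=x_k+\mu_k(x_k-x_{k-1}),\qquad x_{k+1}=\alpha_k\big(z_k-\sigma\nabla\mathcal F(z_k)\big)+(1-\alpha_k)Tz_k .$$

Thongpaen et al. [1, Algorithm 9] then proposed a method with two relaxed forward–backward steps. We state it with a constant step size, as in their experiments.

> **Algorithm 2** (iVMBi(II)). Given $x_0,x_1\in\mathcal H$, compute for $k\ge1$
> $$\begin{aligned}z_k&=x_k+\mu_k(x_k-x_{k-1}), & y_k&=\beta_kz_k+(1-\beta_k)Tz_k,\\ w_k&=\xi_ky_k+(1-\xi_k)Ty_k, & x_{k+1}&=w_k-\alpha_k\sigma\nabla\mathcal F(w_k).\end{aligned}$$

Both papers impose the safeguard

$$\mu_k\le\min\Big\{\theta_k,\ \frac{\eta_k}{\|x_k-x_{k-1}\|}\Big\},\qquad \frac{\eta_k}{\alpha_k}\to0, \tag{2}$$

which turns the inertial step into a perturbation of size $o(\alpha_k)$. The experiments in [1] use

$$\mathcal F=\tfrac12\|\cdot\|^2,\quad \sigma=1,\quad \theta_k=\frac k{k+1},\quad \alpha_k=\frac1{50k},\quad \eta_k=\frac{10^{50}}{k^2}.$$

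During the 500 iterations reported there, $\eta_k$ can only affect a step longer than $4\cdot10^{44}$. The experiments thus test a method without safeguard, about which the convergence theorem says nothing. **Does that method converge?**

The closest results concern Nesterov's method with Tikhonov regularization, beginning with the continuous model in [4]. Strong convergence theorems for related algorithms appear in [5–9], the most recent reaching the critical decay of the regularization parameter. Accelerated bilevel methods are studied in [10,11], in [11] with inertia about $1-a/k$ and $a>3$. For $a<3$ and no regularization, the function values decay like $O(k^{-2a/3})$ [12,13]. To our knowledge, none of these works determines the convergence region when damping and regularization are both of order $1/k$, or finds a region that depends on the dimension.

We answer the question for $1-\mu_k\approx a/k$ and $\sigma\alpha_k\approx c/k$. For the minimal-norm problem, under the assumptions of Corollary 1, convergence on all problems holds exactly when

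$$a+c>\tfrac12\quad(\dim\mathcal H<\infty),\qquad\qquad 2a+c+2\sqrt{2c}>3\quad(\dim\mathcal H=\infty).$$

For Algorithm 2, this is proved when $\psi=0$ or $\phi$ is quadratic. As $c\to0$, the second condition becomes $a>3/2$, which is where the rate $k^{-2a/3}$ of [12,13] overtakes $1/k$.

Our upper bounds use energy estimates of the kind found in [11–13]. For the counterexample we prescribe an orbit and then fit a convex function to it, as is done for cycles in [14]. Hundal [15] and, recently, [16] built counterexamples to strong convergence from curves in Hilbert space. Our curve is different and produces unbounded orbits.

Section 2 lists the assumptions and tools. Section 3 proves the convergence theorem and constructs the counterexamples. Section 4 applies them to Algorithms 1 and 2 and to the experiments of [1]. Section 5 concludes.

## 2. Preliminaries

We do not impose (2). Our standing assumptions are as follows.

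**(A1)** $\phi$ is convex with $L$-Lipschitz gradient, $\psi$ is proper, convex and lower semicontinuous, $\Gamma\ne\emptyset$, and $0<\lambda\le1/L$. The function $\mathcal F$ is $\rho$-strongly convex with $L_{\mathcal F}$-Lipschitz gradient, and $0<\sigma\le2/(L_{\mathcal F}+\rho)$. For $\mathcal F=\frac12\|\cdot\|^2$ we take $\rho=L_{\mathcal F}=1$.

**(A2)** $\alpha_k\in(0,1)$ and $\sigma\rho\alpha_k=c/k+O(k^{-2})$ with $c>0$. Also $\beta_k,\xi_k\in[0,1)$, with $\beta_k=\beta+O(1/k)$, $\xi_k=\xi+O(1/k)$ and $\beta,\xi<1$.

**(A3)** $\mu_k\in[0,1]$ and $\liminf k(1-\mu_k)\ge a$, where $a\ge0$.

We call the parameters *regular* if, in addition, $\mu_k>0$ for all $k$, $k(1-\mu_k)\to a$, and $\alpha_k,\mu_k,\beta_k,\xi_k$ are rational functions of $k$ for large $k$.

**Lemma 1** ([17]). *A map $\mathcal H\to\mathcal H$ is a proximity operator if and only if it is nonexpansive and is the gradient of a convex function. In that case its difference from the identity is also a proximity operator.*

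For the convergence proof we normalize the problem. Translate so that $x^\star=0$, and replace $\phi,\psi$ by

$$\lambda\big(\phi-\phi(0)-\langle\nabla\phi(0),\cdot\rangle\big),\qquad \lambda\big(\psi-\psi(0)+\langle\nabla\phi(0),\cdot\rangle\big).$$

Then $T=\operatorname{prox}_\psi(I-\nabla\phi)$, both functions are nonnegative, and $\Psi=\phi+\psi$ vanishes exactly on $\Gamma$. The gradient of $\phi$ is 1-Lipschitz, so [18, Theorem 18.15]

$$\phi(x)\ge\phi(y)+\langle\nabla\phi(y),x-y\rangle+\tfrac12\|\nabla\phi(x)-\nabla\phi(y)\|^2. \tag{3}$$

In particular, $\|\nabla\phi\|^2\le2\phi$. Put $J=(\mathcal F-\mathcal F(0))/\rho$. This function is 1-strongly convex, and $\langle\nabla J(0),y\rangle\ge0$ for $y\in\Gamma$.

**Lemma 2.**

(a) *For each $\delta>0$ there is $C_\delta$ such that $\langle\nabla J(0),p\rangle\ge-\delta(1+\|p\|^2)-C_\delta\Psi(p)$ for all $p$.*

(b) *Let $\dim\mathcal H<\infty$ and $r_n\ge1$. If $\|p_n\|=O(r_n)$ and $\Psi(p_n)=o(r_n)$, then $\operatorname{dist}(p_n,\Gamma)=o(r_n)$.*

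**Proof.** (a) Otherwise there are $p_n$ with $-\langle\nabla J(0),p_n\rangle>\delta(1+\|p_n\|^2)+n\Psi(p_n)$. These points are bounded and $\Psi(p_n)\to0$. A weak cluster point $p$ lies in $\Gamma$ and satisfies $\langle\nabla J(0),p\rangle\le-\delta$, a contradiction.

(b) By passing to subsequences, we may assume $p_n/r_n\to y$ and $r_n\to r\in[1,\infty]$. If $r<\infty$, then $p_n\to ry\in\Gamma$. If $r=\infty$, then for each $t>0$ and large $n$ we have $\Psi(tp_n/r_n)\le t\Psi(p_n)/r_n\to0$, so $ty\in\Gamma$. Hence $\operatorname{dist}(p_n,\Gamma)\le\|p_n-r_ny\|=o(r_n)$. □

## 3. Main Results

We first study an inexact scheme for the normalized problem. Algorithms 1 and 2 are reduced to it in Section 4.

> **Algorithm 3.** With $\varepsilon_k=c/k$, compute
> $$z_k=x_k+\mu_k(x_k-x_{k-1}),\qquad p_k=Tz_k,\qquad x_{k+1}=p_k-\varepsilon_k\nabla J(p_k)-e_k,$$
> where $\|e_k\|\le C_0\big(k^{-1}\|z_k-p_k\|+k^{-2}(1+\|p_k\|)\big)$ for a constant $C_0$.

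Write

$$v_k=x_k-x_{k-1},\quad d_k=p_k-p_{k-1},\quad h_k=\nabla\phi(z_k),\quad s_k=z_k-h_k-p_k\in\partial\psi(p_k),$$
$$G_k=h_k+s_k,\quad b_k=\varepsilon_k\nabla J(p_k)+e_k,\quad A_k=G_k+b_k,\quad g_k=\nabla\phi(x_{k+1})+s_k+b_k .$$

Then

$$x_{k+1}=p_k-b_k=z_k-A_k,\qquad v_{k+1}=\mu_kv_k-A_k,\qquad d_k=v_{k+1}+b_k-b_{k-1}. \tag{4}$$

We need one structural hypothesis.

**(B)** Either $\nabla J(x)-x$ is constant, or $\|s_k\|\le\|G_k\|$ for all $k$.

Define

$$U_k=\phi(x_{k+1})+\psi(p_k),\qquad E_k=U_k+\varepsilon_kJ(p_k)+\tfrac12\|v_{k+1}\|^2,\qquad W_k=kE_k,$$
$$Q_k=U_k+\varepsilon_k\|p_k\|^2+\|v_{k+1}\|^2,\qquad M_n=1+\max_{k\le n}kQ_k,\qquad \overline W_n=\max\{1,W_1,\dots,W_n\}.$$

We work on windows $N\le n\le2N$ and put $S=M_n/N$. Unmarked sums run over $N<k\le n$. The symbols $O$ and $o$ refer to $N\to\infty$, uniformly in $n$ and $k$. Set

$$X=\sum U_k,\qquad K=\sum\|v_k\|^2,\qquad Z=\sum\varepsilon_k\langle\nabla J(p_k),p_k\rangle .$$

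**Lemma 3.** *For $N\le k\le n$, the vectors $v_k,v_{k+1},A_k,G_k,h_k,s_k,g_k$ are $O(\sqrt S)$, and*

$$p_k=O(\sqrt{NS}),\quad b_k=O(\sqrt{S/N}),\quad e_k=O(\sqrt S/N),\quad |E_k|+\Psi(p_k)=O(S).$$

*For $k>N$ we have $d_k=O(\sqrt S)$ and $b_k-b_{k-1}=O(\sqrt S/N)$. Moreover,*

$$\varepsilon_kJ(p_k)\ge\tfrac12\varepsilon_k\|p_k\|^2-o(S),\qquad \varepsilon_k\langle\nabla J(p_k),p_k\rangle\ge\varepsilon_k\|p_k\|^2-o(S), \tag{5}$$

$$kQ_k\le2W_k+o(M_k),\qquad M_n=O(\overline W_n). \tag{6}$$

**Proof.** The definition of $M_n$ bounds $v_k,v_{k+1},U_k,E_k$, and gives $1+\|p_k\|^2=O(NS)$. By (4), $A_k=O(\sqrt S)$. Since $G_k=A_k-\varepsilon_k\nabla J(p_k)-e_k$, the assumption on $e_k$ gives the bounds for $G_k,e_k,b_k$. Next, $\|h_k\|\le\sqrt{2U_k}+\|A_k\|$, which also bounds $s_k$ and $g_k$. The bound for $d_k$ follows from (4), and that for $b_k-b_{k-1}$ from the Lipschitz continuity of $\nabla J$. Smoothness of $\phi$ gives

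$$\Psi(p_k)\le2U_k+\|b_k\|^2 . \tag{7}$$

Lemma 2(a) now yields $\langle\nabla J(0),p_k\rangle\ge-o(NS)$, and strong convexity gives (5). Taking $N=n=k$ in (5) proves the first part of (6). Thus $M_n\le C+2\overline W_n+\frac12M_n$, which proves the second. □

The smooth part dissipates energy through the quantities

$$D_k=\phi(z_k)-\langle h_k,A_k\rangle+\tfrac12\|A_k\|^2-\phi(x_{k+1}),\qquad D_k'=\phi(x_k)-\phi(z_k)-\langle h_k,x_k-z_k\rangle .$$

They satisfy

$$D_k+D_k'=\phi(x_k)-\phi(x_{k+1})+\langle h_k,v_{k+1}\rangle+\tfrac12\|A_k\|^2 . \tag{8}$$

Applying (3) to the pairs $(z_k,x_{k+1})$, $(x_k,z_k)$ and $(z_k,z_{k+1})$ gives

$$2D_k\ge\|g_k\|^2,\qquad 2D_k'\ge\|\nabla\phi(x_k)-h_k\|^2,\qquad 2(D_k+D'_{k+1})\ge\|A_k+h_{k+1}-h_k\|^2 . \tag{9}$$

**Lemma 4.** *Under (A1), (A3) and (B),*

$$\sum\big(D_k+D_k'+\|A_k\|^2+\|G_k\|^2+(1-\mu_k)\|v_k\|^2\big)=O(S), \tag{10}$$

$$W_n-W_N\le X+\Big(\frac12-a-\frac c2\Big)K-\sum k(D_k+D_k')+o(M_n). \tag{11}$$

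**Proof.** Let $B_k=\psi(p_{k-1})-\psi(p_k)+\langle s_k,d_k\rangle\ge0$. Combine (8), the strong convexity of $J$, the identity $\varepsilon_{k-1}-\varepsilon_k=\varepsilon_{k-1}/k$, and $\mu_k^2\|v_k\|^2=\|v_{k+1}+A_k\|^2$. This gives

$$E_k-E_{k-1}\le-D_k-D_k'-B_k-\frac{1-\mu_k^2}2\|v_k\|^2-\frac{\varepsilon_k}2\|d_k\|^2-\frac{\varepsilon_{k-1}}kJ(p_{k-1})+R_k, \tag{12}$$

where

$$R_k=\langle s_k+\varepsilon_k\nabla J(p_k),\,b_k-b_{k-1}\rangle-\langle e_k,v_{k+1}\rangle .$$

The last two terms of (12) are $O(S/N)$. Summation gives

$$\sum\big(D_k+D_k'+B_k+(1-\mu_k)\|v_k\|^2\big)=O(S).$$

To control $A_k$, put $\delta_k=\nabla\phi(x_{k+1})-\nabla\phi(x_k)$. Then $A_k=g_k-\delta_k-(\nabla\phi(x_k)-h_k)$, so (9) gives $\sum\|A_k\|^2\le3\sum\|\delta_k\|^2+O(S)$. By (3), the monotonicity of $\partial\psi$, and Lemma 3,

$$\|\delta_k\|^2\le\langle\delta_k,v_{k+1}\rangle\le\langle g_k-g_{k-1},v_{k+1}\rangle+O(S/N).$$

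Summation by parts now gives

$$\sum\|\delta_k\|^2\le O(S)+\sum\langle g_{k-1},A_k+(1-\mu_k)v_k\rangle\le O(S)+O(\sqrt S)\Big(\sum\|A_k\|^2\Big)^{1/2}.$$

Hence $\sum\|A_k\|^2=O(S)$. Since $\sum\|b_k\|^2=O(S)$, (10) follows.

By (10) and the Cauchy–Schwarz inequality, $\sum\|e_k\|=O(\sqrt{S/N})$. Consequently,

$$\sum kR_k=c\sum\langle s_k,\nabla J(p_k)-\nabla J(p_{k-1})\rangle+O(\sqrt N\,S).$$

Under the first alternative of (B), the sum on the right equals $\psi(p_n)-\psi(p_N)+\sum B_k=O(S)$. Under the second, it is $O(\sqrt N\,S)$ by (10). In both cases $\sum kR_k=o(M_n)$.

Finally, insert (12) into $W_k-W_{k-1}=k(E_k-E_{k-1})+E_{k-1}$. The terms containing $J(p_{k-1})$ cancel. We have $k(1-\mu_k^2)/2\ge a-o(1)$ and $\sum\|d_k\|^2=K+O(S)$, so summation gives (11). □

**Theorem 1.** *Assume (A1), (A3), (B) and one of the following conditions:*

(i) *$\mu_k\to1$ and $2a+c+2\sqrt{2c}>3$;*

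(ii) *$\mu_k\to1$, $\dim\mathcal H<\infty$ and $a+c>\frac12$;*

(iii) *$\dim\mathcal H<\infty$ and $2a+c>1$.*

*Then Algorithm 3 satisfies $x_k\to x^\star$ strongly, $\Psi(p_k)=o(1/k)$ and $\|x_k-x_{k-1}\|=o(k^{-1/2})$.*

**Proof.** Convexity gives $J(p)\le\langle\nabla J(p),p\rangle$, so

$$\sum W_k/k=\sum E_k\le X+Z+\tfrac12K+o(M_n). \tag{13}$$

We show that in each case there is $\kappa>0$ with

$$W_n+\kappa\sum W_k/k\le W_N+o(M_n). \tag{14}$$

**Step 1. If $\dim\mathcal H<\infty$, then $X=o(M_n)$.** By (11) and (5), $W_n\le W_N+\sum W_k/k+o(M_n)$. With (6), this gives $\overline W_{2N}\le\overline W_N+(\ln2+o(1))\overline W_{2N}$. Thus $\overline W_{2N}\le3.5\,\overline W_N$ for large $N$, so $M_n=o(n^2)$. It follows that $\Psi(p_k)=O(S)=o(\sqrt{M_n})$, and Lemma 2(b) gives $\operatorname{dist}(p_k,\Gamma)=o(\sqrt{M_n})$.

For $y\in\Gamma$, the subgradient inequalities for $\phi$ at $x_{k+1}$ and for $\psi$ at $p_k$ give

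$$U_k\le\langle g_k-b_k,p_k-y\rangle+O(S/\sqrt N), \tag{15}$$

uniformly in $y$. Choose $y=P_\Gamma p_k$. Since $\sum\|g_k-b_k\|^2=O(S)$, the Cauchy–Schwarz inequality gives $X=o(M_n)$.

**Step 2. Case (iii).** With $y=0$, (15) gives $Z\le\sum\langle g_k,p_k\rangle+o(M_n)$. By (9),

$$kD_k\ge c\langle g_k,p_k\rangle-\tfrac c2\varepsilon_k\|p_k\|^2 .$$

Together with (5), this gives $\sum kD_k\ge\frac c2Z-o(M_n)$. Hence (11) and Step 1 yield

$$W_n-W_N\le-\Big(a+\frac c2-\frac12\Big)K-\frac c2Z+o(M_n).$$

Since $Z\ge-o(M_n)$, (14) follows from (13).

**Step 3. Cases (i) and (ii).** Here $\mu_k\to1$, so (10) gives $\sum(1-\mu_k)\|v_k\|\|p_k\|=o(M_n)$. Write $A_k=v_k-v_{k+1}-(1-\mu_k)v_k$ and sum by parts. Using (4) and (10), we obtain

$$\sum\langle A_k,p_k\rangle=\sum\langle v_k,d_k\rangle+o(M_n)=K+o(M_n). \tag{16}$$

Since $D_k\ge0$ and $\phi(z_k)\le\langle h_k,z_k\rangle$, we have $\phi(x_{k+1})\le\langle h_k,x_{k+1}\rangle+\frac12\|A_k\|^2$. Adding $\psi(p_k)\le\langle s_k,p_k\rangle$ and using (16) gives

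$$X+Z\le K+o(M_n). \tag{17}$$

By (8) and (10), $\sum\langle h_k,v_{k+1}\rangle=O(S)$. Another summation by parts therefore shows that $\sum_{N<k<n}\langle h_{k+1}-h_k,p_k\rangle=o(M_n)$. For $t>0$, the third inequality of (9) gives

$$k(D_k+D'_{k+1})\ge t\langle A_k+h_{k+1}-h_k,p_k\rangle-\frac{t^2}{2c}\varepsilon_k\|p_k\|^2 .$$

Sum this over $N<k<n$ and use (5), (11) and (16):

$$W_n-W_N\le X+\frac{t^2}{2c}Z+\Big(\frac12-a-\frac c2-t\Big)K+o(M_n).$$

In case (i), take $t=\sqrt{2c}$. By (17), the right side is at most

$$\Big(\frac32-a-\frac c2-\sqrt{2c}\Big)K+o(M_n).$$

In case (ii), take $t=c$. By Step 1 and (17), it is at most $(\frac12-a-c)K+o(M_n)$. In both cases the coefficient of $K$ is negative, and (13) and (17) give (14).

**Step 4. Conclusion.** By (6), $W_k\ge-o(M_n)$ on the window. Applying (14) to the window from $k$ to $n$ therefore gives $W_k\ge W_n-o(M_n)$. With $N=\lceil n/2\rceil$, (14) becomes

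$$(1+\kappa\ln2)W_n\le W_{\lceil n/2\rceil}+o(\overline W_n).$$

If $\overline W_n\to\infty$, this is impossible at large indices where $W_n=\overline W_n$. So $M_n$ is bounded, and the same inequality gives $\limsup W_n\le0$. By (6), $kQ_k\to0$. Also $b_k=O(1/k)$, and the assertions follow from (4) and (7). □

The bounds in (i) and (ii) cannot be improved, even on the boundary.

**Theorem 2.** *Let $\mathcal F=\frac12\|\cdot\|^2$, let $\lambda,L,\sigma$ be as in (A1), and let the parameters be regular. The following hold for each of Algorithms 1 and 2.*

(a) *If $\mathcal H\ne\{0\}$ and $a+c\le\frac12$, then for $\phi=\psi=0$ some orbit does not converge to $x^\star=0$.*

(b) *Let $\dim\mathcal H=\infty$ and $2a+c+2\sqrt{2c}\le3$. Put*

$$\gamma=\frac{3-2a-c-2\sqrt{2c}}{6-\sqrt{2c}}\in[0,1).$$

*There is an inner problem with $x^\star=0$ and an orbit such that $\|x_k\|/k^\gamma\to1$. One may require either $\phi=0$ or $\psi=0$.*

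**Proof.** (a) It suffices to treat $\mathcal H=\mathbb R$. Both algorithms read $x_{k+1}=(1-\sigma\alpha_k)z_k$. For two independent solutions, the determinant $x_{k+1}x_k'-x_kx_{k+1}'$ is a nonzero multiple of

$$\prod_{j\le k}(1-\sigma\alpha_j)\mu_j\asymp k^{-a-c}.$$

If a solution tends to zero, then $v_{k+1}-v_k=o(1/k)$. With $m=\lceil\sqrt k\rceil$ we get $x_{k+m}-x_k=mv_k+o(1)$, so $v_k=o(k^{-1/2})$. If both solutions tended to zero, the determinant $v_{k+1}x_k'-x_kv'_{k+1}$ would be $o(k^{-1/2})$, contradicting $a+c\le\frac12$.

(b) The notation in this part is independent of the proof of Theorem 1.

**Step 1. The orbit.** Let $\chi$ be a smooth probability density supported in $[-1,1]$, and write $\mathbb E$ for integration against $\chi(\zeta)\,d\zeta$. We regard $L^2(\chi;\mathbb C)$ as a real Hilbert space and embed it isometrically in $\mathcal H$. Let $\omega=(2c)^{1/4}$, so that $c<\omega^2<2$. For large $t$, define

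$$\Phi(t,\zeta)=2\omega t^{1/2}+3\zeta t^{1/3},\qquad r(t)=t^\gamma\exp(12t^{-1/12}),\qquad Y(t)=r(t)e^{i\Phi(t,\cdot)} .$$

Then $\|Y(t)\|=r(t)$, and $\gamma(t):=tr'(t)/r(t)=\gamma-t^{-1/12}$. We shall arrange that $x_{k+1}=Y(k)$ for large $k$.

Suppose that $Ty=y-\lambda q_k$ at the one or two points where iteration $k$ evaluates $T$. That iteration then reads

$$x_{k+1}=(1-\sigma\alpha_k)z_k-\tau_kq_k,$$

with $\tau_k=\lambda(1-\alpha_k)$ for Algorithm 1 and $\tau_k=\lambda(1-\sigma\alpha_k)(2-\beta_k-\xi_k)$ for Algorithm 2. In either case $\tau_k$ is rational in $k$ with a positive limit. Extend the parameters to real $t$, and define

$$q_t=\frac{(1-\sigma\alpha_t)\big[(1+\mu_t)Y(t-1)-\mu_tY(t-2)\big]-Y(t)}{\tau_t}=:\frac{\nu(t,\zeta)}t\,Y(t).$$

Put $\Omega=\partial_t\Phi=\omega t^{-1/2}+\zeta t^{-2/3}$. Taylor's formula gives $Y(t)-2Y(t-1)+Y(t-2)=Y''-Y'''+O(t^{-2})Y$, and hence

$$\frac{\tau_t\nu}t=\Omega^2-\frac ct-i\Big[\frac{(2\gamma(t)+a)\Omega}t+\partial_t\Omega+\Omega^3\Big]+O(t^{-2}).$$

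Therefore, for a constant $\nu_0>0$ and uniformly in $\zeta$,

$$|\nu|=\nu_0+O(t^{-1/6}),\qquad \arg\nu=\omega\vartheta(t)t^{-1/2}+O(t^{-2/3}), \tag{18}$$

where

$$\vartheta(t)=-\frac{2\gamma(t)+a-\frac12+\omega^2}{\omega^2-c}.$$

The ratios $Y(t-1)/Y(t)$ and $Y(t-2)/Y(t)$ are analytic in $(t^{-1/12},\zeta)$ near $\{0\}\times[-1,1]$, and hence so is $\nu$. Thus its $\zeta$-derivatives are bounded, $\partial_t\log|\nu|=O(t^{-7/6})$, and $\partial_t\arg\nu=O(t^{-3/2})$. Substituting the value of $\gamma$ and $c=\omega^4/2$ gives the key identity

$$\Lambda(t):=\gamma(t)-1-\omega^2\vartheta(t)=\frac{\omega^2}2-\Lambda_1t^{-1/12},\qquad \Lambda_1=\frac{6-\omega^2}{2-\omega^2}>0 . \tag{19}$$

**Step 2. A convex function with these gradients.** Fix $C_1>0$. We claim that, for sufficiently large $k_0$, all integers $j,k\ge k_0$ satisfy

$$\langle q_k,y\rangle\ge\max\{0,\langle q_j,y\rangle\}\qquad\text{whenever }\|y-Y(k)\|\le C_1r(k)/k. \tag{20}$$

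Let $I_k=\langle q_k,Y(k)\rangle\asymp r(k)^2/k$. Positivity in (20) follows from $\|q_k\|\asymp r(k)/k$. Replacing $Y(k)$ by $y$ changes $\langle q_j-q_k,Y(k)\rangle/I_k$ by at most

$$O\big(\|q_j-q_k\|/r(k)\big). \tag{21}$$

Put $l=j-k$ and $d=3(j^{1/3}-k^{1/3})$. We consider three ranges.

*Range 1: $0<|l|\le\sqrt k/\omega$.* We have

$$\langle q_j,Y(k)\rangle=r(k)\,\mathbb E\Big[\frac{r(j)|\nu(j,\zeta)|}j\cos\varphi_l\Big],$$

where

$$\varphi_l=\Phi(j,\zeta)-\Phi(k,\zeta)+\arg\nu(j,\zeta)=\frac{\omega(l+\vartheta(k))}{\sqrt k}+O\big((1+|l|)k^{-2/3}\big).$$

In particular, $|\varphi_l|<\pi/2$. We use $\log\cos\varphi_l\le-\varphi_l^2/2$ and $\log\cos\varphi_0=-\varphi_0^2/2+O(k^{-2})$. The logarithm of the ratio of the integrands at $j$ and at $k$ is then at most

$$\frac{l(\gamma(k)-1)}k-\frac{\omega^2(l^2+2l\vartheta(k))}{2k}+O(l^2k^{-7/6})=\frac{l\Lambda(k)-\omega^2l^2/2}k+O(l^2k^{-7/6}).$$

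Since $l$ is an integer, $l\le l^2$. Also $\Lambda(k)>0$ for large $k$. By (19), the last expression is at most $-\frac12\Lambda_1l^2k^{-13/12}$. Hence

$$\langle q_j,Y(k)\rangle\le I_k\big(1-\tfrac14\Lambda_1l^2k^{-13/12}\big).$$

This margin exceeds (21), which here is $O(|l|k^{-3/2})$.

*Range 2: $|l|>\sqrt k/\omega$ and $|d|\le k^{1/6}$.* Here $|d|$ is at least a constant multiple of $k^{-1/6}$, and $j/k=1+O(|d|k^{-1/3})$. The Fourier transform of the density $\chi$ satisfies $|\widehat\chi(d)|\le1-2\kappa\min\{d^2,1\}$ for some $\kappa>0$. For large $j$, the probability density proportional to $|\nu(j,\cdot)|\chi$ is at least $\chi/2$. Its Fourier transform therefore has modulus at most $1-\kappa\min\{d^2,1\}$. Using (18), we obtain

$$\frac{\langle q_j,Y(k)\rangle}{I_k}\le1-\kappa\min\{d^2,1\}+O\big(|d|k^{-1/3}+k^{-1/2}\big)\le1-\kappa'k^{-1/3}$$

for some $\kappa'>0$. Here (21) is only $O(1/k)$.

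*Range 3: $|d|>k^{1/6}$.* The numbers $r(j)/j$ are bounded. Twelve integrations by parts in $\zeta$ give

$$\langle q_j,Y(k)\rangle=O\big(r(k)|d|^{-12}\big)=O(I_k/k).$$

Here (21) is $O(j^{\gamma-1}k^{-\gamma}+k^{-1})=O(1/k_0)$. This completes the proof of (20).

Define

$$f(x)=\max\Big\{0,\ \sup_{j\ge k_0}\langle q_j,x\rangle\Big\}.$$

This function is convex, Lipschitz continuous and minimized at $0$. By (20), it equals $\langle q_k,\cdot\rangle$ on the indicated ball about $Y(k)$. Take either

$$\phi=0,\ \psi=f,\qquad\text{or}\qquad \psi=0,\ \phi(x)=\min_y\big\{f(y)+\tfrac L2\|x-y\|^2\big\}.$$

Then $x^\star=0$. Moreover, $Ty=y-\lambda q_k$ whenever $y-\lambda q_k$ (for the first choice) or $y-q_k/L$ (for the second) lies in that ball. Along the proposed orbit, $z_k-Y(k)$ and $q_k$ are $O(r(k)/k)$, with constants independent of $k_0$. If $C_1$ is chosen large enough, then $x_{k+1}=Y(k)$ solves the recursion for $k\ge k_0$.

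**Step 3. Initial points.** For both choices, $T$ is a proximity operator and $I-T$ is bounded. So each map $z_k\mapsto x_{k+1}$ is a composition of continuous monotone maps, each differing from a positive multiple of $I$ by a bounded map. These maps are coercive, hence surjective by the Minty–Browder theorem. Since $\mu_k>0$, we can solve the recursion backwards for $x_{k_0-2},\dots,x_0$. Finally, $\|x_{k+1}\|=r(k)\sim k^\gamma$. □

## 4. Application to Convex Bilevel Optimization Problems

We now return to the original algorithms.

**Theorem 3.** *Assume (A1)–(A3) and one of conditions (i)–(iii) of Theorem 1. Then $x_k\to x^\star$ strongly in each of the following cases:*

1. *Algorithm 1, with $\mathcal F=\frac12\|\cdot\|^2$ and arbitrary $\phi,\psi$;*
2. *Algorithm 1 or 2, with arbitrary $\mathcal F$, and with $\phi=0$ or $\psi=0$;*
3. *Algorithm 2, with $\mathcal F=\frac12\|\cdot\|^2$, quadratic $\phi$ and arbitrary $\psi$.*

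**Proof.** Algorithm 1 can be written as

$$x_{k+1}=p_k+\alpha_k(z_k-p_k)-\alpha_k\sigma\nabla\mathcal F(z_k).$$

By (A2), this is an instance of Algorithm 3. Hypothesis (B) holds in case 1. It also holds in case 2, where $s_k=G_k$ or $s_k=0$.

Consider Algorithm 2 in case 2. By Lemma 1, $T$ is a proximity operator, and we can write

$$\beta I+(1-\beta)T=I-\nabla\widetilde\phi,\qquad \xi I+(1-\xi)T=\operatorname{prox}_{\widetilde\psi}.$$

Here $\widetilde\phi$ and $\widetilde\psi$ are convex, $\nabla\widetilde\phi$ is 1-Lipschitz, and both functions have minimizer set $\Gamma$. So $\widetilde T=\operatorname{prox}_{\widetilde\psi}(I-\nabla\widetilde\phi)$ is a forward–backward operator with the same solution set.

For $y=\beta z+(1-\beta)Tz$, we have $z-\widetilde Tz=h+s$, where $h=(1-\beta)(z-Tz)$ and $s=(1-\xi)(y-Ty)$. Since $I-T$ is nonexpansive,

$$\|(y-Ty)-(z-Tz)\|\le\|z-Tz\|,$$

and so $\langle h,s\rangle\ge0$. Thus $\|h\|,\|s\|\le\|z-\widetilde Tz\|$. This gives (B) and, by (A2),

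$$\|w_k-\widetilde Tz_k\|=O(1/k)\,\|z_k-\widetilde Tz_k\|.$$

Theorem 1 now applies with $\widetilde T$ in place of $T$.

In case 3, write $\nabla\phi(x)=Bx-r$ with $B$ self-adjoint and $0\le\lambda B\le I$. Put

$$P=(I-\lambda B)^{1/2},\qquad \widehat Ty=P\operatorname{prox}_{\lambda\psi}(Py+\lambda r).$$

By Lemma 1, $\widehat T$ is a proximity operator. We have $PT=\widehat TP$ and $\operatorname{Fix}\widehat T=P\Gamma$. Hence $\{Px_k\}$ is an orbit of Algorithm 2 for $\widehat T$. On $\Gamma$ the vector $Bx$ is constant, and therefore so is $\|x\|^2-\|Px\|^2$. Thus $Px^\star$ is the least-norm point of $P\Gamma$, and case 2 gives $Px_k\to Px^\star$.

Since $Tz$ is a continuous function of $Pz$, it follows that $Tz_k\to x^\star$ and $Ty_k\to x^\star$. With $u_k=x_k-x^\star$ and $b=\beta\xi<1$, we obtain

$$u_{k+1}=b\big(u_k+\mu_k(u_k-u_{k-1})\big)+o(1)\big(1+\|u_k\|+\|u_{k-1}\|\big).$$

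If $b=0$, this gives $u_k\to0$. If $b>0$, then $u^+=b(u+\mu v)$ satisfies, for $0\le\mu\le1$,

$$\tfrac{1-b}b\|u^+\|^2+\|u^+-u\|^2=(1-b)\|u\|^2+b\mu^2\|v\|^2\le b\big(\tfrac{1-b}b\|u\|^2+\|v\|^2\big).$$

So the unperturbed step contracts a fixed norm by the factor $\sqrt b$, and again $u_k\to0$. □

Combining Theorems 2 and 3 gives the exact regions.

**Corollary 1.** *Let $\mathcal H\neq\{0\}$ and $\mathcal F=\frac12\|\cdot\|^2$. Fix $\lambda,L,\sigma$ as in (A1), and let the parameters be regular. Algorithm 1 converges strongly to $x^\star$ for all initial points and all inner problems satisfying (A1) if and only if*

$$a+c>\tfrac12\quad\text{when }\dim\mathcal H<\infty,\qquad\qquad 2a+c+2\sqrt{2c}>3\quad\text{when }\dim\mathcal H=\infty .$$

*The same holds for Algorithm 2 on the class of problems with $\psi=0$, and on the class with $\phi$ quadratic.*

We can now answer the question of Section 1. The classification problems in [1] are finite-dimensional LASSO problems, solved with $\lambda=1/L$. The relaxation parameters are $\beta_k=\xi_k=1/(k+2)$ for the breast cancer data and $(\beta_k,\xi_k)=(0.1,0.5)$ for the heart disease data. Both choices are regular when $\mu_k=k/(k+1)$, and $(a,c)=(1,\frac1{50})$.

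**In finite dimensions the method converges.** Condition (iii) holds for every choice of $\mu_k\in[0,k/(k+1)]$, including adaptive choices. By Theorem 3, Algorithm 2 converges to the least-norm LASSO solution whatever the sequence $\eta_k$ is.

**In infinite dimensions it can diverge.** Here $2a+c+2\sqrt{2c}=2.42<3$ and $\gamma=0.58/5.8=1/10$. With $\mu_k=k/(k+1)$, Theorem 2 gives a smooth convex inner problem in $\ell^2$ on which $\|x_k\|\sim k^{1/10}$.

**The finite-dimensional result has no dimension-free bound.** Take the example with $\phi=0$, and restrict $f$ to the span of the points computed in the first $n$ iterations. Those iterations are unchanged, so the orbit reaches norm about $n^{1/10}$ before it converges.

**A small change of parameters restores convergence.** In the cases of Theorem 3, one may keep $\mu_k=k/(k+1)$ and take $c>5-2\sqrt6\approx0.101$. Alternatively, one may take $\mu_k=k/(k+2)$ with any $c>0$. Either choice converges in every Hilbert space.

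## 5. Conclusions

For minimal-norm bilevel problems with regular parameters and step sizes at most $1/L$, we found the exact region in which iBiG-SAM converges without a safeguard. The same region holds for iVMBi(II) when the inner objective is smooth or has a quadratic smooth part. It is strictly larger in finite dimensions, because there the inner objective carries a negligible share of the averaged energy. The parameters used in [1] lie in the gap between the two regions.

We have not proved convergence for a general outer function when both $\phi$ and $\psi$ are present, or for Algorithm 2 with nonquadratic $\phi$ and nonzero $\psi$. Step sizes above $1/L$, and arbitrary choices of $\mu_k\le\theta_k$ in infinite dimensions, also lie outside our results.

## References

1. Thongpaen, P.; Inthakon, W.; Leerapun, T.; Suantai, S. A new accelerated algorithm for convex bilevel optimization problems and applications in data classification. *Symmetry* **2022**, *14*, 2617.
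2. Sabach, S.; Shtern, S. A first order method for solving convex bilevel optimization problems. *SIAM J. Optim.* **2017**, *27*, 640–660.
3. Shehu, Y.; Vuong, P.T.; Zemkoho, A. An inertial extrapolation method for convex simple bilevel optimization. *Optim. Methods Softw.* **2021**, *36*, 1–19.
4. Attouch, H.; Chbani, Z.; Riahi, H. Combining fast inertial dynamics for convex optimization with Tikhonov regularization. *J. Math. Anal. Appl.* **2018**, *457*, 1065–1094.
5. Attouch, H.; László, S.C. Convex optimization via inertial algorithms with vanishing Tikhonov regularization: Fast convergence to the minimum norm solution. arXiv:2104.11987.
6. László, S.C. A proximal-gradient inertial algorithm with Tikhonov regularization: Strong convergence to the minimal norm solution. arXiv:2407.10350.
7. Adly, S.; Ho, V.T.; Nguyen, H.N. Accelerated inertial gradient algorithms with vanishing Tikhonov regularization. arXiv:2601.23035.
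8. Shehu, Y. Strong hierarchical selection for inertial forward–backward at the critical Tikhonov exponent. arXiv:2611.40145.
9. Strong convergence without an eventual ball condition: Inertial Tikhonov dynamics and a proximal-gradient algorithm. arXiv:2612.10930.
10. Merchav, R.; Sabach, S.; Teboulle, M. A fast algorithm for convex composite bi-level optimization. arXiv:2407.21221.
11. Boţ, R.I.; Chenchene, E.; Csetnek, E.R.; Hulett, D.A. Accelerating diagonal methods for bilevel optimization: Unified convergence via continuous-time dynamics. arXiv:2505.14389.
12. Attouch, H.; Chbani, Z.; Riahi, H. Rate of convergence of the Nesterov accelerated gradient method in the subcritical case α ≤ 3. *ESAIM Control Optim. Calc. Var.* **2019**, *25*, 2.
13. Apidopoulos, V.; Aujol, J.-F.; Dossal, C. Convergence rate of inertial forward–backward algorithm beyond Nesterov's rule. *Math. Program.* **2020**, *180*, 137–156.
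14. Goujaud, B.; Taylor, A.; Dieuleveut, A. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.
15. Hundal, H.S. An alternating projection that does not converge in norm. *Nonlinear Anal.* **2004**, *57*, 35–61.
16. FISTA converges only weakly. arXiv:2612.10287.
17. Moreau, J.J. Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. Fr.* **1965**, *93*, 273–299.
18. Bauschke, H.H.; Combettes, P.L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed.; Springer: Cham, Switzerland, 2017.
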